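# Locating the Least 2-Norm Solution of Solvable Semialgebraic Conic Programs via a Linearly Convergent Path-Following Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li proved that a method following a regularized central path converges to the least 2-norm solution of every solvable linear program. We extend this theorem to conic programs and supply a rate. Given a $\nu$-self-concordant barrier, our algorithm generates one sequence of Newton iterates in exact arithmetic. For every solvable program over semialgebraic cones, and so for every solvable semidefinite program, the whole sequence converges R-linearly to the least 2-norm solution. No strictly feasible point, dual solution or zero duality gap is needed. If the feasible and optimal sets satisfy error bounds with exponent $\gamma$, then accuracy $\varepsilon$ takes $O(\sqrt\nu\,\gamma^{-2}\log(1/\varepsilon))$ steps beyond an explicitly bounded initial phase, although the algorithm does not know $\gamma$. This order is optimal among short-step methods that end near the same family of regularized centers. For any linear program, solvable or not, the method applied to the KKT system converges linearly to the least 2-norm minimizer of a KKT residual.

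**Key words.** Conic programming, path-following algorithm, regularized central path, least 2-norm solution, error bound.

**AMS subject classifications.** 90C25, 90C22, 90C05, 90C51

## 1. Introduction

We study the conic program

$$\min\{c^\top x:\ Ax-b\in K_2,\ x\in K_1\},\tag{1.1}$$

where $K_1\subseteq R^n$ and $K_2\subseteq R^m$ are closed convex cones with nonempty interior. An equation is written as two inequalities. The program is *solvable* if it has an optimal solution, and then it has a unique solution $x^*$ of least 2-norm. A *multiplier* is a vector $y\in K_2^*$ with $c-A^\top y\in K_1^*$ and $b^\top y=c^\top x^*$, where $K_i^*$ is the dual cone. A solvable linear program always has a multiplier. A solvable semidefinite program may have none.

The classical approach to $x^*$ is Tikhonov regularization, which is exact for linear programs once its parameter is small [13]. Zhao and Li [22] combined it with the logarithmic barrier. Their main result, Theorem 4.1 of [22], says that their path-following algorithm converges to the least 2-norm primal and dual solutions of any solvable linear program. They asked about its rate, about superlinear variants, and about polynomial complexity.

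Later work includes Lin's high-order method for monotone linear complementarity problems, which is superlinear under strict complementarity [11], and Lin's study of regularized central paths for semidefinite programs that have a primal-dual solution [12]. The recent regularized path of Cummins, Santamaria and O'Donoghue [6] also recovers solutions when a KKT point exists. For linear programs, $x^*$ can be computed exactly by solving a linear program and then a separable quadratic program; see [10, 5] for the latest results on these two tasks. We do not improve on these exact or superlinear methods for polyhedral problems.

Our main concern is what happens without a multiplier. There the path of [22] can diverge on a solvable problem (Section 6). Tsuchiya, Lourenço, Muramatsu and Okuno [21] showed that, when there is a duality gap, even the limiting value of a regularized semidefinite program depends on the relative size of the primal and dual perturbations.

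There are two established remedies. Facial reduction [3] restores regularity, but it needs exact solutions of auxiliary problems. Hierarchical penalization [1, 4] weights feasibility, cost and norm on separate scales, and its error can be estimated from Hölder error bounds [7, 19]. However, the necessary separation of scales depends on the exponent $\gamma$ in these bounds. This exponent is usually unknown. For semidefinite programs it is governed by the singularity degree and can be exponentially small [20].

We let the behavior of the Newton steps determine the scales. The results are as follows.

- For solvable programs over semialgebraic cones, the entire sequence of iterates converges R-linearly to $x^*$, with an explicit bound that adapts to $\gamma$. For arbitrary cones, it converges whenever a multiplier exists (Theorem 4.1).
- For a linear program with rational data of length $L$, the least 2-norm primal-dual pair is approximated within $\varepsilon$ in $O(\sqrt{m+n}\,(L+\log(1/\varepsilon)))$ steps. The unsolvable case is covered too (Corollary 5.1). The algorithm of [22] is sublinear whenever that pair is nonzero (Remark 5.1).
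- The leading term $\sqrt\nu\,\gamma^{-2}\log(1/\varepsilon)$ cannot be improved by short-step methods that use the same centers, even if they know $\gamma$ (Theorem 6.1).

We know of no earlier path-following method whose iterates converge to the least 2-norm solution of every solvable semidefinite program.

Section 2 introduces the centers and Section 3 the algorithm. Section 4 proves convergence. Section 5 treats possibly unsolvable programs, and Section 6 gives the lower bound.

Throughout, $\|\cdot\|$ is the 2-norm, $t_+=\max\{t,0\}$, and $\log$ has base 2. Arithmetic is exact. Unless stated otherwise, $C,C_0,C_1,\dots$ and the constants in $O(\cdot)$ are absolute.

## 2. Regularized central surface

Put $K=K_1\times K_2$, $u=(x,z)$ and $r(u)=z-Ax+b$. Let $F$ be a $\nu$-self-concordant barrier for $K$, with $\nu\ge1$. For $\lambda=(\lambda_1,\lambda_2)>0$ and $\delta>0$ define

$$\xi_\lambda(u)=\big(x,\sqrt{\lambda_1}\,r(u)\big),\qquad \psi_\lambda(u)=\tfrac12\|\xi_\lambda(u)\|^2+\lambda_2c^\top x,\qquad \Phi_{\lambda,\delta}=\psi_\lambda/\delta+F .$$

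The function $\psi_\lambda$ is strongly convex. Let $u(\lambda)=(x(\lambda),z(\lambda))$ be its minimizer over $K$, and let $V(\lambda)$ be the minimum. Then $V$ is concave and nondecreasing in $\lambda_1$, and

$$\psi_\lambda(u)-V(\lambda)\ge\tfrac12\|\xi_\lambda(u)-\xi_\lambda(u(\lambda))\|^2\qquad(u\in K).\tag{2.1}$$

The function $\Phi=\Phi_{\lambda,\delta}$ is self-concordant and strongly convex. Write $\|\cdot\|_u$ for the norm defined by $\nabla^2\Phi(u)$ and $\|\cdot\|_u^*$ for its dual. The Newton decrement is $\sigma(u)=\|\nabla\Phi(u)\|_u^*$.

**Definition 2.1.** *The minimizers of the functions $\Phi_{\lambda,\delta}$ form the regularized central surface. A point $u\in\operatorname{int}K$ is centered for $(\lambda,\delta)$ if $\sigma(u)\le1/100$.*

For a linear program with the logarithmic barrier, the minimizer solves

$$x_is_i=\mu,\quad y_jz_j=\mu,\quad s+A^\top y-c=x/\lambda_2,\quad z-Ax+b=(\lambda_2/\lambda_1)y,$$

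with $\mu=\delta/\lambda_2$. Thus the path of [22] is the curve $\lambda_2=\mu^{-p}$, $\lambda_1=\lambda_2^2$, $\delta=\mu^{1-p}$ on this surface, where $0<p<1$.

Let $\omega(t)=t-\ln(1+t)$ and $\omega_*(t)=-t-\ln(1-t)$. We use the following facts from [14, Sections 4.1–4.2].

- **(F1)** If $\sigma=\sigma(u)<1$, the full Newton step stays in $\operatorname{int}K$ and leads to a decrement at most $(\sigma/(1-\sigma))^2$. Also $\omega(\sigma)\le\Phi(u)-\min\Phi\le\omega_*(\sigma)$.
- **(F2)** The quantity $\Phi(v)-\Phi(u)-\nabla\Phi(u)^\top(v-u)$ is at least $\omega(\|v-u\|_u)$. It is at most $\omega_*(\|v-u\|_u)$ if $\|v-u\|_u<1$. The same holds for $F$ with its own Hessian.
- **(F3)** $(\nabla F(u)^\top d)^2\le\nu\, d^\top\nabla^2F(u)d$ for all $d$, and $\nabla F(u)^\top(v-u)\le\nu$ for all $v\in K$.

**Lemma 2.1.** *If $u$ is centered for $(\lambda,\delta)$, then*

$$\psi_\lambda(u)-V(\lambda)\le2\nu\delta,\qquad \|\xi_\lambda(u)-\xi_\lambda(u(\lambda))\|\le2\sqrt{\nu\delta}.$$

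*Proof.* Let $\bar u$ minimize $\Phi$. Since $\nabla\psi_\lambda(\bar u)=-\delta\nabla F(\bar u)$, convexity and (F3) give $\psi_\lambda(\bar u)-V(\lambda)\le\nu\delta$. By (F1) and (F2), $\omega(\|u-\bar u\|_{\bar u})\le\Phi(u)-\Phi(\bar u)\le10^{-4}$, so $\|u-\bar u\|_{\bar u}\le0.02$. Hence

$$(\psi_\lambda(u)-\psi_\lambda(\bar u))/\delta\le10^{-4}+\nabla F(\bar u)^\top(\bar u-u)\le10^{-4}+0.02\sqrt\nu\le\nu .$$

This proves the first inequality. The second follows from (2.1). □

In the rest of this section we assume:

**(H)** *Either (1.1) is solvable, or $c=0$ and $\|r\|$ attains its minimum on $K$.*

Let $r^*$ be the least-norm element of the convex set $r(K)$. Put $X=\{x\in K_1:Ax-b+r^*\in K_2\}$, and let $S$ be the set of minimizers of $c^\top x$ on $X$. Let $x^*$ be the least-norm point of $S$, and put $u^*=(x^*,Ax^*-b+r^*)$. For a solvable program, $r^*=0$ and $X,S$ are the feasible and optimal sets.

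Rates will be stated under the following condition.

**(E)** *There are $\gamma\in(0,1]$ and $\Gamma\ge\max\{2,\|c\|,\|x^*\|\}$ such that, whenever $\|x-x^*\|\le1$,*

$$\operatorname{dist}(x,X)\le\Gamma\|r(u)-r^*\|^\gamma\quad\text{if }u=(x,z)\in K,\tag{2.2}$$

$$\operatorname{dist}(x,S)\le\Gamma(c^\top x-c^\top x^*)^\gamma\quad\text{if }x\in X.\tag{2.3}$$

**Lemma 2.2.** *Under (H), condition (E) holds whenever $K$ is semialgebraic.*

*Proof.* The Łojasiewicz inequality [2, Corollary 2.6.7] states the following. If $f_1,f_2\ge0$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_1$ vanishes wherever $f_2$ does, then $f_1\le\Gamma f_2^\gamma$ for some $\Gamma,\gamma>0$.

Apply it on $\{u\in K:\|x-x^*\|\le1,\ \|r(u)-r^*\|\le1\}$ and on $\{x\in X:\|x-x^*\|\le1\}$. Both distances are at most 1. Therefore (2.2) is trivial when $\|r(u)-r^*\|>1$, and the two exponents may be lowered to a common value. □

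We measure the quality of the weights $\lambda$ by the *defect*

$$D(\lambda)=\psi_\lambda(u^*)-V(\lambda)\ge0 .$$

By (2.1),

$$\|x(\lambda)-x^*\|\le\|\xi_\lambda(u(\lambda))-\xi_\lambda(u^*)\|\le\sqrt{2D(\lambda)}.\tag{2.4}$$

**Theorem 2.1.** *Assume (H).*

*(i) $D$ is nonincreasing in $\lambda_1$, and $D(\lambda)\le\frac12\|x^*+\lambda_2c\|^2$.*

*(ii) If $c=0$, then $D(\lambda)\to0$ as $\lambda_1\to\infty$. If (1.1) is solvable and has a multiplier, then $D(\lambda)\to0$ as $\lambda_2\to\infty$ and $\lambda_1/\lambda_2^2\to\infty$.*

*(iii) Assume (E) and $\lambda_2\ge1$. Put $B=4\Gamma^4(\lambda_2^2\lambda_1^{-\gamma/2}+\lambda_2^{-\gamma})$ if $c\ne0$, and $B=4\Gamma^4\lambda_1^{-\gamma/2}$ if $c=0$. If $B<1/2$, then $D(\lambda)\le B$.*

*Proof.* Part (i) follows from $\|r(u)\|\ge\|r^*\|$ and the identity

$$2D(\lambda)=\max_{u\in K}\big\{\lambda_1(\|r^*\|^2-\|r(u)\|^2)+\|x^*+\lambda_2c\|^2-\|x+\lambda_2c\|^2\big\}.$$

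For $u\in K$ put $s=\|r(u)-r^*\|$ and $f=c^\top(x-x^*)$. Since $r^*$ is the projection of $0$ on $r(K)$,

$$\psi_\lambda(u)-\psi_\lambda(u^*)\ge\tfrac12\lambda_1s^2+\lambda_2f+\tfrac12(\|x\|^2-\|x^*\|^2).\tag{2.5}$$

(ii) A multiplier $y$ gives $c^\top x\ge y^\top Ax\ge b^\top y-y^\top r(u)$, so $f\ge f_+-\|y\|s$. If $c=0$, this holds with $y=0$. At $u=u(\lambda)$, (2.5) then yields

$$D(\lambda)+\tfrac14\lambda_1s^2+\lambda_2f_++\tfrac12\|x\|^2\le\tfrac12\|x^*\|^2+\lambda_2^2\|y\|^2/\lambda_1 .$$

In the stated limits $u(\lambda)$ is bounded, $s\to0$ and $f_+\to0$. Every cluster point of $x(\lambda)$ thus lies in $S$, so $\liminf\|x(\lambda)\|\ge\|x^*\|$. The same inequality now gives $D(\lambda)\to0$.

(iii) Let $u\in K$ with $\|x-x^*\|\le1$. Let $\bar x$ be the projection of $x$ on $X$, and put $\bar f=c^\top(\bar x-x^*)\ge0$. Then $\|\bar x-x^*\|\le1$, and (E) gives

$$f\ge\bar f-\Gamma^2s^\gamma,\qquad \operatorname{dist}(x,S)\le\Gamma(s^\gamma+\bar f^\gamma).$$

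Moreover $x^{*\top}(x-x^*)\ge-\Gamma\operatorname{dist}(x,S)$, because $x^*$ is the projection of $0$ on $S$. So (2.5) implies

$$\psi_\lambda(u)-\psi_\lambda(u^*)\ge\big[\tfrac12\lambda_1s^2-2\lambda_2\Gamma^2s^\gamma\big]+\big[\lambda_2\bar f-\Gamma^2\bar f^\gamma\big]+\tfrac12\|x-x^*\|^2 .$$

If $c=0$, the second bracket vanishes and we may take $\lambda_2=1$.

For $0<\beta\le\alpha$, $q\ge1$ and $t\ge0$ we have $\alpha t^q-\beta t^\gamma\ge-\beta(\beta/\alpha)^{\gamma/q}$, since the left side is nonnegative when $t^q\ge\beta/\alpha$. The assumption $B<1/2$ ensures $\beta\le\alpha$ in each bracket that is present. Hence

$$\psi_\lambda(u)-\psi_\lambda(u^*)\ge-B+\tfrac12\|x-x^*\|^2 .$$

The right side is positive when $\|x-x^*\|=1$. The left side is nonpositive on the segment from $u^*$ to $u(\lambda)$. Thus $\|x(\lambda)-x^*\|<1$, and the inequality applies at $u(\lambda)$. □

## 3. Algorithm

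The algorithm keeps integers $i,j\ge0$, a power of two $\delta$, and a point centered for $((2^i,2^j),\delta)$. We call $j$ the *depth*. The parameters change by two kinds of moves:

- a *$\delta$-move* doubles or halves $\delta$;
- a *trial* replaces $(i,j)$ by $(i+1,j)$ or $(i,j\pm1)$, with $\delta$ fixed.

Both are carried out in the same way. Let $\Phi$ and $\Phi'$ be the old and new functions, and put $g=\Phi'-\Phi$ and $\Phi_\tau=\Phi+\tau g$. Starting from $\tau=0$, repeat the following step until $\tau=1$:

$$\tau^+=\min\Big\{1,\ \tau+\frac1{20\|\nabla g(u)\|_u^*}\Big\},\qquad u^+=u-\nabla^2\Phi_{\tau^+}(u)^{-1}\nabla\Phi_{\tau^+}(u).\tag{3.1}$$

Here the norm is that of $\Phi_\tau$, and $1/0=\infty$.

A trial is *rejected* as soon as $g$ has fallen more than $12\nu$ below its value at the starting point. That point and its parameters are then restored. Otherwise the trial is *accepted*. A $\delta$-move is never rejected.

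The work is divided into stages $T=1,2,4,\dots$. Put

$$\delta_T(j)=2^{-\lfloor j^2/T\rfloor}/T,\qquad j_T=\lceil\sqrt T\,\rceil\ \text{ if }c\ne0,\qquad j_T=0\ \text{ if }c=0 .$$

We use two procedures.

**Force**$(i',j')$. Run the trial to $(i',j')$. After each rejection, double $\delta$ and run it again.

**Advance**$(i',j')$, where $(i',j')$ is $(i+1,j)$ or $(i,j+1)$. Bring $\delta$ to $\delta_T(j)$ by $\delta$-moves, and call the resulting point $\hat u$. Then check, in this order, that

1. $2^i\|r(\hat u)\|^2\le12\nu\delta$;
2. the trial to $(i',j')$ is accepted, ending at a point $u'$;
3. the trial from $u'$ to $(i',j'+1)$ is accepted.

If all three hold, the call *succeeds*, and the algorithm continues from $u'$ at $(i',j')$. Otherwise the call *fails*, and the algorithm continues from $\hat u$ at $(i,j)$.

Let $e=(e_1,e_2)$ be the point with $\nabla F(e)=-e$. It depends only on the barrier, and we regard it as given. For the usual barriers of orthants and semidefinite cones it consists of ones and identity matrices.

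**Algorithm 3.1.**

*Step 1. (Initial step)* Divide $A,b,c$ by $100(1+\|(c-A^\top e_2,\ b-Ae_1)\|)$. Set $u=e$, $i=j=0$ and $\delta=T=1$.

*Step 2. (Deepening step)* Skip this step if $c=0$. While $j<j_T$, call Force$(i,j+1)$. Then, while $j<T/4$, call Advance$(i,j+1)$, stopping at the first failure.

*Step 3. (Penalty step)* While $i<2T$, do the following.

- If $j=j_T$, call Force$(i+1,j)$ and then halve $\delta$.
- If $j>j_T$, call Advance$(i+1,j)$. If it fails, *retreat*: lower the depth to $\max\{j_T,\lfloor j/2\rfloor\}$, one unit at a time, by calls to Force.

*Step 4.* Double $T$ and go to Step 2.

The iterates $u^k=(x^k,z^k)$ are all the points produced by (3.1), in order, including those of rejected trials.

**Remark 3.1.** The scaling in Step 1 does not change $X$, $S$ or $x^*$. From now on, $\Gamma$ refers to the scaled data. The starting point is centered. Indeed, for a direction $(d_x,d_z)$ put $d_r=d_z-Ad_x$. The first derivative of the initial $\Phi$ at $e$ in this direction is $(c-A^\top e_2)^\top d_x+(b-Ae_1)^\top d_r$. The second derivative is at least $\|d_x\|^2+\|d_r\|^2$.

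**Remark 3.2.** One iteration solves two positive definite linear systems. Theorem 2.1 suggests a depth of about $\gamma T/6$. Since $\gamma$ is unknown, the algorithm may go much deeper, to weights at which that theorem gives no useful bound. The main task in Section 4 is to show that the tests in Advance keep the iterates near $x^*$ even then. The third test is what makes a later retreat safe.

## 4. Global convergence

We first check that the algorithm is well defined.

**Lemma 4.1.** *Every iterate is centered for the parameters of the corresponding $\Phi_\tau$. Every move takes at most $221\sqrt\nu$ steps. During a trial, $x$ moves by at most $21\sqrt{\nu\delta}$. If a trial from $\lambda$ to $\lambda'$ changes only $\lambda_2$ and is accepted, then*

$$\|\xi_\lambda(u(\lambda'))-\xi_\lambda(u(\lambda))\|\le25\sqrt{\nu\delta}.\tag{4.1}$$

*Proof.* At any point, the Hessians of the functions $\Phi_\tau$, $0\le\tau\le1$, are within a factor 2 of each other. So the decrement of $\Phi_{\tau^+}$ at $u$ is at most $\sqrt2(\frac1{100}+\frac1{20})<\frac1{11}$. By (F1), $u^+$ is centered.

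In a $\delta$-move, $g=\kappa\psi_\lambda/\delta$ with $\kappa\in\{1,-\frac12\}$. Hence $\nabla g=\frac{\kappa}{1+\tau\kappa}(\nabla\Phi_\tau-\nabla F)$, and $\|\nabla g\|_u^*\le\sqrt\nu+\frac1{100}$ by (F3). The move takes at most $22\sqrt\nu$ steps.

Consider a step of a trial other than the last, and put $\Delta\tau=\tau^+-\tau$. The decrement of $\Phi_{\tau^+}$ at $u$ is at least $(\frac1{20}-\frac1{100})/\sqrt2$. By (F1),

$$\begin{aligned}\Delta\tau\,(g(u)-g(u^+))&=[\Phi_{\tau^+}(u)-\Phi_{\tau^+}(u^+)]-[\Phi_\tau(u)-\Phi_\tau(u^+)]\\&\ge\omega\big(\tfrac1{25\sqrt2}\big)-2\omega_*\big(\tfrac1{100}\big)\ge\tfrac1{4000}.\end{aligned}$$

After $N$ such steps without rejection, $\sum1/\Delta\tau\le48000\nu$ and $\sum\Delta\tau\le1$. The Cauchy–Schwarz inequality gives $N\le220\sqrt\nu$. This is a discrete form of the usual bound on the length of a path by its energy; compare [16, 17].

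Each Newton step has local norm at most $1/11$. It therefore changes $x$ by at most $\sqrt\delta/11$, and the same holds for $\xi_\lambda$ when $\lambda_1$ is fixed. Summing gives the bound $21\sqrt{\nu\delta}$. Applying Lemma 2.1 at both ends gives (4.1). □

The *extended segment* of a trial from $\lambda$ to $\lambda'$ consists of the weights $\lambda(\tau)=\lambda+\tau(\lambda'-\lambda)$ with $-\frac12\le\tau\le\frac32$. These weights are positive.

**Lemma 4.2.** *Suppose that $v\in K$ satisfies $\psi_{\lambda(\tau)}(v)-V(\lambda(\tau))\le d$ on the extended segment. If $\nu\delta\ge d$, the trial is accepted. Consequently Force never raises $\delta$ above $2d/\nu$, and Algorithm 3.1 is well defined for all data.*

*Proof.* Put $\chi_\tau(u)=(\psi_{\lambda(\tau)}(u)-\psi_{\lambda(\tau)}(v))/\delta$. Let $u$ be centered for $(\lambda(\tau),\delta)$ with $0\le\tau\le1$. Then $\chi_\tau(u)\le2\nu$ by Lemma 2.1, while

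$$\chi_\tau(u)\pm\tfrac12(g(u)-g(v))=\chi_{\tau\pm1/2}(u)\ge-d/\delta\ge-\nu .$$

Thus $|g(u)-g(v)|\le6\nu$ throughout the trial, and there is no rejection. A finite $d$ exists for every $v$, so Force terminates. Each pass through the loop of Step 3 raises $i$ or lowers $j$, so every stage is finite. □

**Lemma 4.3.** *Assume (H), and let $\Gamma\ge\max\{2,\|c\|,\|x^*\|\}$. The number of iterations up to the end of stage $T$ is $O(\sqrt\nu\,(T+\log\Gamma\,\log^2(2T)))$.*

*Proof.* In stage $T$ we have $j\le T$, and there are $O(T)$ calls to Force and Advance. By Theorem 2.1(i) and Lemma 4.2 with $v=u^*$, a call to Force from depth $j$ never raises $\delta$ above $13\Gamma^24^j$. In particular $\log\delta\le O(T+\log\Gamma)$ throughout the stage. Also $\delta_T(j)\ge2^{-j}/T$.

We count the halvings of $\delta$ in the stage.

- At most $2T$ occur in the first branch of Step 3.
- The first Advance needs $O(T+\log\Gamma)$.
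- An Advance that directly follows another needs at most two.
- An Advance that follows a retreat from depth $j$ needs $O(j+\log(\Gamma T))$.

The starting depths of successive retreats decrease by a factor of at least 2. So the stage has $O(T+\log\Gamma\log(2T))$ halvings.

Over the whole run, the number of doublings equals the number of halvings plus the current value of $\log\delta$. Each rejection in Force is followed by a doubling. It remains to sum over the stages and apply Lemma 4.1. □

We can now prove the main result.

**Theorem 4.1.** *Let (1.1) be solvable, with least 2-norm solution $x^*$, and let $\{x^k\}$ be generated by Algorithm 3.1.*

*(a) If (E) holds, then*

$$\|x^k-x^*\|\le2^{-\gamma^2k/(C\sqrt\nu)}\qquad\text{for all }k\ge C\sqrt\nu\,\gamma^{-2}\log^2(\Gamma\nu/\gamma).$$

*In particular, if the cones are semialgebraic, then $x^k\to x^*$ R-linearly with no further assumption.*

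*(b) For arbitrary cones, $x^k\to x^*$ if (1.1) has a multiplier.*

*Proof.* For $c=0$, both parts follow from Theorem 5.1, whose proof is independent of this one. So let $c\ne0$. We abbreviate the argument $\lambda=(2^i,2^j)$ to $(i,j)$.

(a) Put $T_0=C_0\gamma^{-2}\log^2(\Gamma\nu/\gamma)$. Given any constant $C_1$, we can choose $C_0$ so that

$$\gamma\sqrt T\ge C_1\log(\Gamma\nu T)\qquad(T\ge T_0).\tag{4.2}$$

We take $C_1$ sufficiently large. The argument has three steps:

(i) the depth eventually stays above a fixed multiple of $\gamma T$;

(ii) the minimizers at all visited weights are nearly optimal at a smaller depth, where Theorem 2.1 applies;

(iii) $\delta$ stays small, even during retreats.

*Step (i).* Let $T\ge T_0$, $i\ge T$ and $j_T\le j\le\gamma T/6$. On the extended segments of an Advance from $(i,j)$ we have $\lambda_1\ge2^{T-1}$ and $2^{j-1}\le\lambda_2\le2^{j+3}$. Theorem 2.1(iii) and (4.2) give there

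$$D(\lambda)\le2^{10}\Gamma^42^{-\gamma j}\le2^{-\gamma j/6}/T\le\delta_T(j)<\tfrac12 .\tag{4.3}$$

Both trials are accepted, by Lemma 4.2 with $v=u^*$. By Lemma 2.1, (2.4) and $r^*=0$,

$$2^i\|r(\hat u)\|^2\le(2+\sqrt2)^2\nu\delta\le12\nu\delta.$$

So the call succeeds.

Step 2 therefore ends at a depth greater than $\gamma T/6$, and retreats start only from such depths. Throughout Step 3 the depth is at least $\gamma T/16>j_T$. In particular, the stage ends with a successful Advance.

From now on fix a stage $T\ge2T_0$, and put

$$j_0=\lfloor\gamma T/32\rfloor-2>j_T,\qquad \delta_0=2^{1-(j_0-1)^2/T},\qquad \eta=25\sqrt{\nu\delta_0}.$$

Apply the preceding paragraph to stages $T/2$ and $T$. It shows that $j\ge j_0+2$ throughout stage $T$, that the stage starts with $\delta\le\delta_0$, and that it calls Force only in retreats.

*Step (ii).* Record the run up to the end of stage $T$ as a walk in the $(i,j)$-lattice. Each Force contributes its one step. Each successful Advance contributes the three steps

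$$(i,j)\to(i',j')\to(i',j'+1)\to(i',j').$$

Failed calls contribute nothing. The walk has $N=O(T)$ steps, and $N\eta\le1$ by (4.2). We claim that every node $(i,j)$ of the walk with $i\ge T$ and $j\ge j_0$ satisfies

$$\psi_{i,j_0}(u(i,j))-V(i,j_0)\le\varepsilon_T:=40\Gamma N\eta .\tag{4.4}$$

Fix such a node $(\bar\imath,\bar\jmath)$. Let $(i_0,j_0)$ be the last node of depth $j_0$ up to that point, and consider the part of the walk between the two. All its depths are at least $j_0>j_T$. Hence each of its steps that raises $i$ or $j$ belongs to a successful Advance called from depth at least $j_0-1$. That call used $\delta\le\delta_0$.

Along this part we follow the two quantities

$$h=\|\xi_{i,j}(u(i,j))\|,\qquad P=\psi_{i,j_0}(u(i,j)).$$

With $t=2^{j_0-j}\le1$ we have

$$\psi_{i,j_0}=t\,\psi_{i,j}+\tfrac12(1-t)\|\xi_{i,j}\|^2,\qquad\text{so}\qquad P=tV(i,j)+\tfrac12(1-t)h^2.\tag{4.5}$$

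The map $\xi_{i,j}$ does not depend on $j$. Comparing the optimality inequalities at two depths shows that, for fixed $i$, $c^\top x(i,j)$ is nonincreasing and $h$ is nondecreasing in $j$. There are three kinds of steps. Primes denote values after the step.

*The depth falls.* The new minimizer has no larger value of $\psi_{i,j-1}$ and no larger $h$. By the first identity in (4.5) at depth $j-1$, we get $P'\le P$.

*The depth rises.* By (4.1), $h'\le h+\eta$. Since $c^\top x$ does not increase, $P'-P\le\frac12(h'^2-h^2)$.

*The index $i$ rises.* Let $u,u'$ be the two minimizers. The first test of Advance and Lemma 2.1 give $2^{i/2}\|r(u)\|\le(\sqrt{12}+2)\sqrt{\nu\delta_0}\le\eta$. Since $\psi_{i+1,j}=\psi_{i,j}+2^{i-1}\|r\|^2$, we get $V(i+1,j)\le V(i,j)+\eta^2/2$. By (2.1) and the optimality of $u'$,

$$\tfrac12\|x'-x\|^2\le\psi_{i,j}(u')-\psi_{i,j}(u)\le2^{i-1}(\|r(u)\|^2-\|r(u')\|^2)\le\tfrac12\eta^2 .$$

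Thus $\|x'-x\|\le\eta$ and $\|r(u')\|\le\|r(u)\|$, whence $h'\le h+3\eta$. By (4.5), $P'-P\le\frac12\eta^2+\frac12(h'^2-h^2)_+$.

Let $h_0$ be the value of $h$ at $(i_0,j_0)$, and put $M=h_0+3N\eta$. Then $h\le M$ on this part of the walk, and each step raises $P$ by at most $4\eta M$. The final value $\bar P$ therefore satisfies

$$V(i_0,j_0)\le V(\bar\imath,j_0)\le\bar P\le V(i_0,j_0)+4N\eta M.\tag{4.6}$$

It remains to bound $M$. The index $i_0$ may be too small for Theorem 2.1(iii), so we use (4.6) itself. Since $r^*=0$, the value $\psi_{i,j_0}(u^*)$ is independent of $i$. Hence (4.6), (4.3) and $N\eta\le1$ give

$$D(i_0,j_0)\le D(\bar\imath,j_0)+4M\le\tfrac12+4M.$$

By (2.4), $h_0\le\Gamma+\sqrt{1+8M}$. So

$$M\le\Gamma+3+\sqrt{1+8M}\le\Gamma+8+M/2 .$$

Thus $M\le10\Gamma$, and (4.6) proves (4.4).

*Step (iii).* Consider a step of a retreat in stage $T$, from $(i,j)$ to $(i,j-1)$. The walk arrived at $(i,j)$ by a successful Advance or by an earlier step of a retreat. In both cases it came from $(i,j+1)$.

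Put $v=u(i,j+1)$ and fix $\lambda_1=2^i$. The function $\lambda_2\mapsto\psi_\lambda(v)-V(\lambda)$ is convex. It vanishes at $2^{j+1}$, and it is at most $\varepsilon_T$ at $2^{j_0}$ by (4.4). The extended segment of the trial lies between these two values, because $j\ge j_0+2$. By Lemma 4.2, the retreat never raises $\delta$ above $2\varepsilon_T/\nu$. Hence

$$\delta\le\bar\delta:=\max\{\delta_0,2\varepsilon_T/\nu\}$$

throughout the stage.

Every iterate of the stage is reached by at most two trials from a point centered at a node $(i,j)$ covered by (4.4). Lemmas 2.1 and 4.1 give $\|x^k-x(i,j)\|\le44\sqrt{\nu\bar\delta}$. By (2.1), (4.4) and (2.4),

$$\|x^k-x^*\|\le44\sqrt{\nu\bar\delta}+\sqrt{2\varepsilon_T}+\sqrt{2D(i,j_0)} .$$

Now $j_0-1\ge\gamma T/64$. By (4.3) and the definitions of $\delta_0$ and $\varepsilon_T$, the right side is at most $(\Gamma\nu T)^{C_2}2^{-\gamma^2T/C_2}$, with $C_2$ independent of $C_1$. By (4.2), it is at most $2^{-\gamma^2T/(2C_2)}$.

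Finally, (4.2) gives $\log\Gamma\le\sqrt T$. By Lemma 4.3, each stage $T\ge T_0$ therefore ends after $O(\sqrt\nu\,T)$ iterations in total. An iterate with $k\ge C_3\sqrt\nu\,T_0$ thus lies in a stage $T\ge2T_0$ with $T\ge k/(C_3\sqrt\nu)$. This proves (a).

(b) In a stage $T\ge32$, all weights that occur, including those on extended segments, satisfy

$$\lambda_1\ge2^{T-1},\qquad 2^{\sqrt{T/2}-2}\le\lambda_2\le2^{T/4+3}.$$

Let $d_T$ be the supremum of $D$ on this range. By Theorem 2.1(ii), $d_T\to0$.

Each such stage calls Advance at least once, since $j_T<T/4$, and that call sets $\delta\le1/T$. By Lemma 4.2, $\delta\le\max\{2/T,\,2d_{T/2}/\nu,\,2d_T/\nu\}$ throughout stage $T\ge64$. Lemma 2.1 and (2.4) give $\|x^k-x^*\|\le2\sqrt{\nu\delta}+\sqrt{2d_T}\to0$. □

## 5. Possibly unsolvable programs

As in [22, Section 5], a program that may be unsolvable is handled by minimizing a KKT residual. This leads to the case $c=0$, where feasibility is not needed and the bound improves.

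**Theorem 5.1.** *Suppose that $c=0$ and that $\|r\|$ attains its minimum on $K$. Then $x^k\to x^*$. If (E) holds and $0<\varepsilon\le1$, then*

$$\|x^k-x^*\|\le\varepsilon\qquad\text{for all }k\ge C\sqrt\nu\,\gamma^{-1}\log(\Gamma\nu/\varepsilon).$$

*Proof.* The algorithm consists of rounds $i=0,1,\dots$, each being Force$(i+1,0)$ followed by one halving. Let $\delta^{(i)}$ be the value of $\delta$ at which the trial of round $i$ is accepted. Let $d_i$ be the defect at $\lambda_1=2^{i-1}$. By Theorem 2.1(i) and Lemma 4.2,

$$\delta^{(i)}\le\max\{\delta^{(i-1)}/2,\ 2d_i/\nu\},\qquad\delta^{(-1)}:=2 .$$

By Lemma 2.1 and (2.4), the iterates of round $i$ satisfy $\|x^k-x^*\|\le2\sqrt{\nu\delta^{(i)}}+\sqrt{2d_i}$. Theorem 2.1(ii) gives $d_i\to0$. Hence $\delta^{(i)}\to0$ and $x^k\to x^*$.

Under (E), parts (i) and (iii) of Theorem 2.1 give $d_i\le6\Gamma^62^{-\gamma i/2}$ for every $i$. By induction, $\delta^{(i)}\le12\Gamma^62^{-\gamma i/2}$. Up to the end of round $i$ there are $i+1$ halvings, and therefore $i+O(\log\Gamma)$ doublings. This amounts to $O(\sqrt\nu\,(i+\log\Gamma))$ iterations, and the bound follows. □

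Now take the linear program $\min\{c^\top x:Ax\ge b,\ x\ge0\}$. Apply Algorithm 3.1, with zero objective and the logarithmic barrier, to the system

$$(x,y)\ge0,\qquad Ax-b\ge0,\quad c-A^\top y\ge0,\quad b^\top y-c^\top x\ge0.\tag{5.1}$$

Its residual is

$$\mathcal R(x,y)=\|(b-Ax)_+\|^2+\|(A^\top y-c)_+\|^2+(c^\top x-b^\top y)_+^2 .$$

**Corollary 5.1.** *For every linear program, the iterates $(x^k,y^k)$ converge R-linearly to the least 2-norm minimizer of $\mathcal R$ over $(x,y)\ge0$. If the program is solvable, this limit is the pair of least 2-norm primal and dual solutions. For rational data of total binary length $L$ and $0<\varepsilon\le1$, the error is at most $\varepsilon$ for all*

$$k\ge C\sqrt{m+n}\,(L+\log(1/\varepsilon)).$$

*Proof.* Here $\nu=2(m+n)+1$. The set $r(K)$ is a polyhedron, so (H) holds. Minimizing $\|r\|^2$ over the slacks gives a positive multiple of $\mathcal R$. Thus $X$ is the set of minimizers of $\mathcal R$. In the solvable case it is the product of the primal and dual optimal sets.

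Hoffman's theorem [9] gives a constant $H$, depending only on the matrix of (5.1), with $\operatorname{dist}((x,y),X)\le H\|r(u)-r^*\|$ for all $u\in K$. Taking $u=0$ bounds the norm of the limit by $2H\|r(0)\|$. So (E) holds with $\gamma=1$.

For rational data, the standard subdeterminant estimates [18, Chapters 3 and 10] give $H\le2^{O(L)}$. The divisor in Step 1 is also at most $2^{O(L)}$. Hence $\log\Gamma=O(L)$, and Theorem 5.1 applies. □

This recovers the convergence to the least 2-norm pair in [22, Theorem 4.1], now with a linear rate and a polynomial iteration bound. In the unsolvable case our residual is a squared 2-norm, whereas [22] uses a 1-norm.

**Remark 5.1.** The algorithm of [22] cannot converge linearly on a solvable program whose least 2-norm pair is nonzero. In this remark, constants depend on the instance.

By the proof of Lemma 4.1 in [22], iterate $k+1$ satisfies

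$$\|(s+A^\top y-c-\mu^px,\ z-Ax+b-\mu^py)\|_\infty\le\beta\mu$$

for both $\mu=\mu_k$ and $\mu=\mu_{k+1}$. Subtracting gives $\mu_k^p-\mu_{k+1}^p=O(\mu_k)$. Since $\mu_k\to0$, it follows that $\mu_{k+1}^{p-1}\le\mu_k^{p-1}+O(1)$, so $\mu_k=\Omega(k^{-1/(1-p)})$.

The iterates also satisfy $x_1^ks_1^k\ge(1-\beta)\mu_k$ with $\beta<1$, while their limit is complementary. Hence $(x^k,y^k,s^k,z^k)$ is at distance $\Omega(k^{-1/(1-p)})$ from its limit.

## 6. Sharpness of the bound

Let $0<\gamma\le\frac12$, let $q\ge1$ be an integer, and let

$$Q=\{(\alpha,\beta,w):\ \alpha,\beta\ge0,\ |w|\le\alpha^{1-\gamma}\beta^\gamma\}.$$

This cone is semialgebraic for rational $\gamma$. For $\gamma=\frac12$ it is the cone of positive semidefinite $2\times2$ matrices. Consider

$$\begin{array}{ll}\min&\beta_1-w_2\\ \text{s.t.}&v+w_1-1\ge0,\quad-\beta_2\ge0,\quad-t_l\ge0\ \ (1\le l\le q),\\&(\alpha_1,\beta_1,w_1),\ (\alpha_2,\beta_2,w_2)\in Q,\quad(v,t_0,\dots,t_q)\ge0 .\end{array}\tag{6.1}$$

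Use logarithmic barriers for the orthants and the universal barrier [15, Theorem 2.5.1] for each copy of $Q$. Then $\nu=2q+O(1)$. The solution $x^*$ has $v=1$ and all other coordinates zero.

Condition (E) holds with exponent $\gamma$. Indeed, when $\|x-x^*\|\le1$, each of $\beta_2$, $t_1,\dots,t_q$ and $1-v-w_1$ is at most $\|r\|$, and $|w_2|\le\|r\|^\gamma$. At a feasible point in this ball, the objective equals $\beta_1$, and $|w_1|\le\beta_1^\gamma$.

**Theorem 6.1.** *For the program (6.1), the following hold.*

*(i) $\|x(\lambda)-x^*\|\ge\lambda_2(1+\lambda_1)^{-\gamma/2}/\sqrt6$ for every $\lambda>0$.*

*(ii) Let $u^0,\dots,u^k\in\operatorname{int}K$, where each step $u^{l+1}-u^l$ has length at most $\frac12$ in the norm of $\nabla^2F(u^l)$. If $u^k$ is centered for some $(\lambda,\delta)$ and $\|x^k-x^*\|\le\varepsilon$, then*

$$k\ge C^{-1}\sqrt\nu\,\gamma^{-2}\ln(1/\varepsilon)-C',$$

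*where $C'$ depends only on $\gamma$, $q$ and $u^0$.*

*Proof.* (i) The function $\psi_\lambda$ separates into blocks. At $u(\lambda)$, the block $(\alpha_2,\beta_2,w_2)$ minimizes $\frac12|d|^2-\lambda_2w$ over $d=(\alpha,\beta,w)\in Q$, where

$$|d|^2=\alpha^2+(1+\lambda_1)\beta^2+w^2.$$

Since $Q$ is a cone, the norm $|\cdot|$ of this minimizer equals the maximum of $\lambda_2w/|d|$ over $Q\setminus\{0\}$. Take $d=(1,\beta,\beta^\gamma)$ with $\beta=(1+\lambda_1)^{-1/2}$. This shows that the maximum is at least $\lambda_2(1+\lambda_1)^{-\gamma/2}/\sqrt3$.

The maps $(\alpha,\beta,w)\mapsto(\theta^\gamma\alpha,\theta^{\gamma-1}\beta,w)$, $\theta>0$, preserve $Q$. Differentiating at $\theta=1$ gives $\gamma\alpha_2^2=(1-\gamma)(1+\lambda_1)\beta_2^2$. Hence $(1+\lambda_1)\beta_2^2\le\alpha_2^2$, so the norm $|\cdot|$ of the minimizer is at most $\sqrt2\,\|x(\lambda)-x^*\|$. This proves (i).

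(ii) We may assume that $\varepsilon$ is small. In this part, the constants in $O(\cdot)$ may depend on $\gamma$ and $q$.

The variable $t_0$ enters $\Phi$ only through $t_0^2/(2\delta)-\ln t_0$. Centering therefore forces $\delta\le2t_0^2\le2\varepsilon^2$. By Lemma 2.1, $\|x(\lambda)-x^*\|=O(\varepsilon)$.

In particular $v\ge\frac12$ at $u(\lambda)$. Stationarity in $v$ gives $\lambda_1r_1=v$, where $r_1$ is the residual of the first constraint. The optimality condition for $(\alpha_1,\beta_1,w_1)$ then says that this block is the projection of $(0,-\lambda_2,v)$ on $Q$. Take the inner product of the latter vector with $(1,\beta,\beta^\gamma)\in Q$, where now $\beta=\min\{1,(4\lambda_2)^{-1/(1-\gamma)}\}$. This shows that the projection has norm at least $\beta^\gamma/(4\sqrt3)$. Hence $\beta^\gamma=O(\varepsilon)$. Together with (i), we obtain

$$\ln\lambda_2\ge\frac1{2\gamma}\ln\frac1\varepsilon-O(1),\qquad\ln\lambda_1\ge\frac1{\gamma^2}\ln\frac1\varepsilon-O(1).$$

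The last $q$ residuals vanish at $u(\lambda)$. By Lemma 2.1, at $u^k$ each of $t_1,\dots,t_q$ and each of their slacks is at most $\lambda_1^{-1/2}$. These $2q$ coordinates contribute at least $q\ln\lambda_1$ to $F(u^k)$.

The other two residuals at $u(\lambda)$ are $v/\lambda_1$ and $\beta_2$. So, again by Lemma 2.1, all coordinates of $u^k$ are $O(1)$, and the remaining barrier terms are bounded below. Thus

$$F(u^k)\ge q\gamma^{-2}\ln(1/\varepsilon)-O(1).$$

We finish with the barrier-growth argument of [17]. By (F2) and (F3), one step increases $F$ by at most $\frac12\sqrt\nu+\omega_*(\frac12)\le\sqrt\nu$. Since $q\ge\nu/C$, the result follows. □

The scaling in Step 1 only rescales $\lambda$ and the slacks. Each iterate of Algorithm 3.1 is centered and is joined to $e$ by a chain of steps of the kind in (ii). So the algorithm belongs to this class of methods, and its leading term is optimal in the class.

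Part (i) and Lemma 2.1 also show that the centers diverge along the curve of [22], where $\lambda_1=\lambda_2^2\to\infty$ and $\delta\to0$. This happens already for $\gamma=\frac12$. More generally, any fixed rule $\lambda_1=\lambda_2^a$ with $a>0$, $\lambda_2\to\infty$ and bounded $\delta$ fails on (6.1) when $\gamma<2/a$.

## 7. Conclusions

Solvability alone is enough for a path-following method to converge linearly to the least 2-norm solution of a conic program over semialgebraic cones, given a self-concordant barrier. No fixed power law between the weights achieves this for all such programs. The adaptive rule of Algorithm 3.1 does, and its leading term is the best possible among short-step methods that use the regularized central surface.

The bounds count Newton steps in exact arithmetic. We have not optimized the constants or carried out numerical tests. We also do not know whether the square on the logarithm in the initial phase of Theorem 4.1(a) can be removed.
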